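# The Price of Avoiding Attractors in Multi-Advisor Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-advisor reinforcement learning, an aggregator acts greedily on a weighted sum of local action values. Laroche et al. (2017) remove the attractors of *egocentric* planning by lowering the discount factor, which makes the advice fade exponentially with distance. We show that this fragility cannot be avoided if the system must keep its routes short and never get stuck, whatever the nonnegative weights. There are deterministic mazes with at most $N$ cells, four actions and twelve fruits in which any such value tables, if they reach each lone fruit with at most $t$ wasted moves, are broken by an error of $\exp(-\Omega(\sqrt{N/t}))$. For tables that depend only on the successor cell, the same holds in planar grid mazes with six fruits. We also construct plannings that match this exponent up to polylogarithmic factors: for any number of fruits when $t$ is about $6\log_2N$, and for a fixed number of fruits from there up to $t=N^{1-\delta}$, for any fixed $\delta>0$.

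## 1 Introduction

A traveller with several errands may ask a different guide about each of them. She expects every guide to know a short way. She also expects that, however she ranks her errands, their combined advice will not leave her pacing between two street corners. Finally, she needs to hear the advice from afar. Each wish is easy to grant, and this article asks whether all three can be granted together.

The question comes from the Multi-Advisor RL (MAd-RL) framework of Laroche et al. (2017). Their *egocentric* advisors follow shortest paths, but the sum of their values has *attractors*, where the system stalls. In reversible deterministic tasks with nonnegative rewards, their Theorem 4 excludes attractors for all nonnegative weights when $\gamma\le1/(|\mathcal A|-1)$. Their experiments show that a small discount makes distant fruits vanish in the noise. Their *agnostic* advisors see far, but give up shortest paths. Their *empathic* advisors did well in the experiments, which suggests that a better planning method might remove the conflict.

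Section 3 formalises the three wishes as a small *detour*, the absence of *traps*, and a large noise *margin*. Section 4.2 shows that the conflict belongs to the weighted sum itself. On some mazes with $N$ cells, any tables that are trap-free for all nonnegative weights and have detour $t$ have margin $\exp(-\Omega(\sqrt{N/t}))$, even if they are designed with full knowledge of the maze. For constant $t$ this is exponentially small in the diameter, as it is for the small-discount rule.

Section 4.3 shows how much can still be gained. The small-discount rule may have margin $\exp(-\Theta(N))$. A detour of $O(\log N)$ raises this to $\exp(-O(\sqrt N\log^2N))$ on every maze. For a fixed number of fruits, we match the exponent of the lower bound, up to polylogarithmic factors, for detours up to $N^{1-\delta}$.

## 2 Related work

**Subtask aggregation** – Sums of local values are used by Sprague and Ballard (2003), Russell and Zimdars (2003) and van Seijen et al. (2017). Laroche et al. (2017) identify attractors and observe the sensitivity to noise experimentally. The closest impossibility results that we know are those of Zahavy et al. (2020). With $k$ collectible rewards, their deterministic local policies can guarantee only an $O(1/k)$ fraction of the optimal return, and their stochastic ones only $O(1/\sqrt k)$. Those bounds concern the quality of the tour when the policy does not know the map. Ours allow tables fitted to the map, and ask only that some fruit be reached when several are present.

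**Potentials and precision** – Harmonic potentials avoid local optima through an averaging property (Connolly et al., 1990). Jing and Meister (2023) prove a similar guarantee for the resolvent of a graph. Our Theorem 1 is this standard argument. Harmonic potentials are known to require high numerical precision (Wray et al., 2016), but this is a fact about one method. Bernstein et al. (2023) show that some weighted graphs need exponentially spread edge weights to preserve their shortest paths. As in their work, we compound many local constraints. Our mazes are unweighted, however, and each advisor alone could use a table of zeros and ones.

**Shortest path systems** – Two tools come from the distance preservers of Coppersmith and Elkin (2006): lattice lines as unique shortest paths, and the fact that two consistently chosen shortest paths branch at most twice. The pairwise merging in our upper bound borrows the counting behind union by rank.

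## 3 Multi-advisor navigation

**Mazes** – A *maze* is a connected undirected graph on $N\ge2$ cells, with distance $d$ and diameter $D$. An action moves the agent to a neighbouring cell. A *grid maze* is an induced subgraph of the square lattice. Fruits $1,\dots,k$ may be present at distinct cells $g_1,\dots,g_k$.

**Advisors and aggregator** – A *planning* gives each advisor $j$ a table of values $Q_j(x,y)\in[0,1]$, one for each move $x\to y$. We assume nothing about how the tables were obtained. The aggregator has a nonzero weight vector $w\ge0$, and fruit $j$ is *present* if $w_j>0$. A move from $x$ is *greedy* if it maximises $\sum_jw_jQ_j(x,y)$. A greedy walk stops at the first present fruit.

A planning is *successor-based* if $Q_j(x,y)=V_j(y)$ for some functions $V_j$. The egocentric and agnostic plannings are successor-based. Learnt empathic tables need not be.

**Definition 1.** A *trap* for $w$ is a nonempty set of cells that contains no present fruit and that no greedy move leaves. A planning is *trap-free* if no $w$ has a trap.

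**Definition 2.** A planning has *detour at most $t$* if, whenever only one fruit $j$ is present, every greedy walk from every cell $x$ reaches it within $d(x,g_j)+t$ moves.

**Definition 3.** The *margin* of a trap-free planning is the supremum of the $\varepsilon$ such that it stays trap-free whenever each table entry is changed by at most $\varepsilon$.

For a successor-based planning, the cell of a trap that maximises $\sum_jw_jV_j$ has no better neighbour. Up to ties, it is an attractor in the sense of Laroche et al. Our lower bounds therefore tolerate attractors from which the agent escapes. They also hold if the agent may bump into walls, since such actions cannot open a trap.

## 4 Limits of the advisors' planning

### 4.1 *Egocentric* and *agnostic* planning

Both methods avoid attractors for the same reason.

**Theorem 1.** *Consider a successor-based planning. Suppose that there are $\mu>0$ and distributions $P(x,\cdot)$ on the neighbours of each cell $x$ such that*
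$$\sum_yP(x,y)V_j(y)\ge V_j(x)+\mu\qquad\text{for all }j\text{ and all }x\ne g_j .$$
*Then every greedy move strictly increases $\sum_jw_jV_j$, and the planning is trap-free with margin at least $\mu/2$.*

*Proof.* Normalise $\sum_jw_j=1$ and let $W=\sum_jw_jV_j$. A cell $x$ without a present fruit has a neighbour of value at least $W(x)+\mu$. With errors of at most $\varepsilon<\mu/2$, a greedy move still increases $W$ by at least $\mu-2\varepsilon>0$. A trap would then have no cell maximising $W$. ∎

Take $P$ uniform. Egocentric planning has $V_j(x)=\gamma^{d(x,g_j)}$ and detour $0$. With at most $|\mathcal A|$ neighbours per cell and a fixed $\gamma<1/(|\mathcal A|-1)$, Theorem 1 gives it margin $\Omega(\gamma^D)$. This is its true order on a path with a fruit at one end.

Agnostic planning has $V_j(x)=\mathbb E_x[\gamma^{T_j}]$, where $T_j$ is the time that the random walk needs to hit $g_j$. Since $\mathbb E_x[T_j]\le N^3$, the choice $\gamma=1-N^{-3}$ gives margin $\Omega(N^{-3})$, but no useful bound on the detour.

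### 4.2 Arbitrary planning

Let us start with a corridor in which advisor $j$ pulls to the right and advisor $\bar\jmath$ pulls to the left. Let $\rho$ be the ratio of the first pull to the second. If $\rho$ dropped from one cell to the next one on its right, suitable weights would let $j$ win in the first cell and $\bar\jmath$ win in the second. The agent would oscillate forever. Hence $\rho$ can only grow along the corridor.

In a corridor, $\rho$ may stay constant. We build small crossroads at which it must grow by a fixed factor on at least one of the routes passing through. We then arrange $n^2$ such crossroads on $O(n)$ routes, so that some route suffers a growth of $\exp(\Omega(n))$. Corridors of length $\Theta(t)$ keep the advisors from changing routes. The next two theorems are proved in Sections A.1 to A.3 of the appendix.

**Theorem 2.** *There are constants $c,C>0$ such that, for all integers $t\ge1$ and $N\ge Ct$, some maze with at most $N$ cells, maximum degree four and twelve fruits has the following property. Every trap-free planning with detour at most $t$ has margin at most $\exp(-c\sqrt{N/t})$.*

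These mazes are not planar. For successor-based plannings, ordinary grid mazes are enough.

**Theorem 3.** *For successor-based plannings, Theorem 2 holds with a grid maze and six fruits.*

For $t=1$, both mazes have diameter $O(\sqrt N)$, so the margin is $\exp(-\Omega(D))$. On them, the small-discount rule is optimal up to the constant in the exponent. At the other extreme, for each fixed $a$, there are mazes on which a margin of $N^{-a}$ forces a detour of $\Omega(N/\log^2N)$.

### 4.3 *Egocentric* planning with a variable discount

A small discount is needed only where routes branch. The next theorem, proved in Section A.4, limits the number of branchings on each route. Let $L=\lfloor\log_2N\rfloor+1$.

**Theorem 4.** *Every maze with $N$ cells and $k$ fruits has successor-based plannings that satisfy the hypothesis of Theorem 1 and achieve:*

1. *detour at most $6L$ and margin $\exp(-O(L^2\sqrt N))$;*
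2. *for any integers $\beta\ge2$ and $\kappa\ge1$, detour at most $(3\beta L)^\kappa$ and margin*
$$\exp\Big(-O\big(kL^{2\kappa+1}(\sqrt{N/\beta^\kappa}+\beta)\big)\Big).$$

These plannings solve the egocentric Bellman equation with the cell-dependent discount $\gamma_j(x)=V_j(x)/\max_{y\sim x}V_j(y)<1$.

**Corollary 5.** *Fix $k\ge12$ and $0<\delta<1$. Let $N$ be large and let $6L\le t\le N^{1-\delta}$. On the worst maze with at most $N$ cells and at most $k$ fruits, the best margin $\varepsilon$ of a trap-free planning with detour at most $t$ satisfies*
$$c\sqrt{N/t}\;\le\;\ln(1/\varepsilon)\;\le\;\sqrt{N/t}\,(\log N)^{O(1/\delta)} .$$

*Proof.* The lower bound is Theorem 2. For the upper bound, let $\kappa=\lceil2/\delta\rceil$ and $\beta=\lfloor t^{1/\kappa}/(3L)\rfloor$. If $\beta<2$, then $t<(6L)^\kappa$ and part 1 of Theorem 4 suffices. Otherwise, apply part 2, noting that $\beta^\kappa\ge t/(6L)^\kappa$ and $\beta\le N^{\delta/2}\le\sqrt{N/t}$. ∎

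## 5 Conclusion and discussion

The loss of distant advice under a small discount is, in the worst case, the price of never getting stuck while keeping routes short. No way of filling the tables avoids it, empathic planning included. For a fixed number of fruits, Corollary 5 determines the exponent up to polylogarithmic factors.

Two assumptions matter for the lower bounds. First, the tables must be safe for all nonnegative weights, as they are under the theorem of Laroche et al. With twelve fruits and weights restricted to $\{0,1\}$, a fixed priority among the advisors would escape the bound. Second, the margin measures worst-case absolute error, so the bounds do not address purely relative errors such as floating-point rounding.

The plannings of Theorem 4 are computed from the map, and we give no rule for learning them. We also leave open whether Theorem 3 extends to arbitrary tables, and what the best worst-case margin is for detours below $6L$.

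## A Proofs of the theorems

### A.1 A lattice of gadgets

**Gadgets** – A *gadget* consists of:

- a fixed connected graph $\Gamma$ with positive integer edge lengths;
- pairwise non-parallel *directions* $u_1=(1,0),u_2=(0,1),\dots,u_m$ in $\{-2,\dots,2\}^2$;
- two distinct vertices of $\Gamma$, called *ports*, for each direction.

We require that the shortest path from any vertex to any port is unique, and that every edge lies on the shortest path between the two ports of some direction.

Direction $u_i$ has two opposite advisors $j$ and $\bar\jmath$, with headings $u(j)=-u(\bar\jmath)\in\{\pm u_i\}$. Its ports are named $\mathrm{out}(j)$ and $\mathrm{out}(\bar\jmath)$. Put $\Lambda=2\operatorname{diam}\Gamma+1$ and
$$\omega_i=\sum_l|\det(u_l,u_i)|,\qquad h_j(p)=\sum_l\operatorname{sgn}\big(\det(u_l,u(j))\big)\det(u_l,p).$$
The linear form $h_j$ satisfies $h_j(u(j))=\omega_i$, and $|h_j(u_{i'})|\le\omega_{i'}-1$ for $i'\ne i$.

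**The network** – Let $n\ge2$. Place a copy of $\Gamma$ at each integer point, or *site*, of $R=[-2n,3n]\times[-n,2n]$. Whenever $p$ and $p+u(j)$ are sites, join $\mathrm{out}(j)$ at $p$ to $\mathrm{out}(\bar\jmath)$ at $p+u(j)$ by a *link* of length $\Lambda\omega_i-d_\Gamma(\mathrm{out}(\bar\jmath),\mathrm{out}(j))$. Opposite advisors share their links.

A *line* is a maximal sequence of sites $p,p+u_i,\dots$ that meets the block $B=[1,n]^2$. Each direction has at most $4n$ lines. For a vertex $v$ of the gadget at $p$, define
$$D_j(v)=Kn-\Lambda h_j(p)+d_\Gamma(v,\mathrm{out}(j)),$$
where $K$ is a large integer constant.

On each line of $j$, take the last site in the heading of $j$, and attach a pendant edge, the *tooth*, to its vertex $v=\mathrm{out}(j)$. Join the tips of these teeth in order by a path of unit edges, the *spine*. Put fruit $j$ at one end of the spine. Choose the length of each tooth so that the way from $v$ through the tooth and the spine to $g_j$ has length $D_j(v)$. For large $K$, all values $D_j(v)$ and all tooth lengths lie in $[0.8Kn,1.1Kn]$.

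**Lemma 1.** *Let $x$ be a gadget vertex at a site on a line of $j$. The unique shortest path from $x$ to $g_j$ goes to $\mathrm{out}(j)$ inside the gadget, follows the line from port to port, and ends with the tooth and the spine.*

*Proof.* This path has length $D_j(x)\le1.1Kn$. A path with two teeth is longer, so a shortest path uses exactly one tooth, which belongs to $j$. Its length is $D_j(x)$ plus the sum of the slacks $\mathrm{length}(vv')+D_j(v')-D_j(v)$ over its gadget edges and links $v\to v'$.

A gadget edge has nonnegative slack, which is zero only if the edge starts the shortest path to $\mathrm{out}(j)$. A link of $j$ has slack zero in the heading of $j$, and positive slack against it. Any other link has slack at least $\Lambda-2\operatorname{diam}\Gamma=1$. ∎

We call the first edge of this path *designated* for $j$ at $x$. Lengths are integers, so starting with another edge costs at least one more unit.

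**The maze** – Take an even $\tau\ge t+3$ with $\tau=O(t)$, and replace each edge of length $\ell$ by a corridor of $\tau\ell$ moves. The gadget vertices are now called *junctions*. The maze has $O(tn^2)$ cells and diameter $O(tn)$. When $N\ge Ct$, we can thus take $n=\Theta(\sqrt{N/t})$.

Fix a trap-free planning with detour at most $t$ and margin greater than some $\varepsilon>0$. For an interior cell $v$ of an oriented corridor, define the vector $q(v)$ by
$$q_j(v)=Q_j(v,\text{next cell})-Q_j(v,\text{previous cell}).$$
Inequalities between vectors are coordinatewise.

**Lemma 2.** *Let $x$ be a junction at a site on a line of $j$, and orient its corridors away from $x$. When only fruit $j$ is present, the only greedy move at $x$ enters the designated corridor. Moreover, $q_j\ge2\varepsilon$ throughout that corridor, and $q_j<0$ at the first cell of every other corridor.*

*Proof.* A greedy walk for $j$ never repeats a cell, since it could then loop forever. It therefore crosses every corridor that it enters. Starting from $x$ with a non-designated corridor wastes at least $\tau>t$ moves. So the walk takes the designated corridor, and $q_j>0$ throughout it. If $q_j<2\varepsilon$ at one of these cells, changing two entries by $\varepsilon$ would reverse the greedy move there and create a trap of two cells.

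Now let $v$ be the first cell of another corridor. A greedy walk from $v$ that starts away from $x$ has length at least
$$d(x,g_j)+\tau-1\ge d(v,g_j)+\tau-2>d(v,g_j)+t.$$
So that move is not greedy, and $q_j(v)<0$. ∎

**Lemma 3.** *Let $x$ be a junction at a site of $B$.*

1. *For consecutive interior cells $v,v'$ of a corridor at $x$, in either orientation, there is $\lambda>0$ with $q(v')\ge\lambda q(v)$.*
2. *Orient each corridor $e$ at $x$ away from $x$, and let $v_e$ be its first cell. There are $p_e>0$ such that the vectors $\varphi(x,e)=p_e\,q(v_e)$ satisfy $\sum_e\varphi(x,e)\ge0$.*

*Proof.* We use Ville's form of the minimax theorem. Given finitely many vectors, either some $w\ge0$ has a negative inner product with all of them, or some convex combination of them is nonnegative.

Apply it to $-q(v)$ and $q(v')$. The first alternative makes $\{v,v'\}$ a trap, so the second holds. The corridor is designated in its two orientations by two opposite advisors. One of them has $q_j>0$ at both cells, and the other has $q_j<0$ at both. Hence neither coefficient is zero.

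Apply it next to the vectors $q(v_e)$. The first alternative makes $x$ and its neighbours a trap. Each $e$ is designated at $x$ for some advisor, whose coordinates on all the other corridors are negative. Hence $p_e>0$. ∎

We call $\varphi_j(x,e)$ the *flow* of $j$ on $e$. Each advisor has one positive flow at $x$, on its designated corridor, and this flow is at least the sum of the absolute values of its other flows. We write $\varphi_j(x,y)$ when $e$ leads to the junction $y$.

**Growth** – Follow a line through $B$, from port to port, in the heading of $j$. Let $\rho=q_j/|q_{\bar\jmath}|$. By Lemma 3, $\rho$ does not decrease along a corridor. At a junction $x$ entered by $e$ and left by $e'$, it is multiplied by
$$\frac{\varphi_j(x,e')}{|\varphi_j(x,e)|}\cdot\frac{\varphi_{\bar\jmath}(x,e)}{|\varphi_{\bar\jmath}(x,e')|},\tag{1}$$
and both factors are at least $1$. The factor by which $\rho$ grows between two cells is unchanged if we exchange $j$ and $\bar\jmath$ and travel backwards.

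For $p\in B$, let $G(p)$ be the product, over the $m$ lines through $p$, of the growth of $\rho$ from the last cell before the gadget to the first cell after it.

**Lemma 4.** *If $G(p)\ge1.01$ for all $p\in B$, then $2\varepsilon\le1.01^{-n/(8m)}$.*

*Proof.* By Lemma 2 and $|q_j|\le1$, the ratio $\rho$ stays in $[2\varepsilon,1/(2\varepsilon)]$. Its total growth on one line is thus at most $(2\varepsilon)^{-2}$. There are at most $4mn$ lines, so $1.01^{n^2}\le(2\varepsilon)^{-8mn}$. ∎

Theorems 2 and 3 follow once we have suitable gadgets that force $G(p)\ge1.01$.

### A.2 Proof of Theorem 2

**The gadget** – The core has six vertices $a,o,b,c,b',c'$. Edge $ao$ has length $2$. Edges $ob$ and $ob'$ have length $1$. Edges $bc$, $ca$, $b'c'$ and $c'a$ have length $3$. The core thus consists of two mirror-image cycles that share $ao$.

Each core vertex other than $o$ has a unit edge, its *stem*, to the root of a binary tree with unit edges. The leaves of these trees are the ports: four at $a$, and two at each of $b,c,b',c'$. We pair the twelve ports as
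$$ab,\quad bc,\quad ca,\quad ab',\quad b'c',\quad c'a,$$
and give the pairs the directions $(1,0),(0,1),(1,1),(1,-1),(1,2),(2,1)$. The maze has maximum degree four and twelve fruits.

Advisor $ab$ enters by the stem of $a$ and leaves by the stem of $b$, and similarly for the others. Shortest paths to the ports are unique, and the designated edges are given by the following table and its mirror image.

| Advisor leaves at | from $a$ | from $o$ | from $b$ | from $c$ | from $b'$ | from $c'$ |
|---|---|---|---|---|---|---|
| $a$ | stem | $a$ | $o$ | $a$ | $o$ | $a$ |
| $b$ | $o$ | $b$ | stem | $b$ | $o$ | $b'$ |
| $c$ | $c$ | $b$ | $c$ | stem | $o$ | $a$ |

The cycle $aobc$ has five exits: three stems, $ac'$ and $ob'$. Call an exit *closed* for $w$ if $\sum_jw_j\varphi_j$ is negative on it, or if the move into it is not greedy. If all five are closed, the cycle and the first cells of the exits with negative flow form a trap.

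Suppose that $G(p)<1.01$ at some $p\in B$. We construct a trap.

**Step 1: going round the cycle.** Let $s_j(v)$ be the absolute flow of $j$ at the core vertex $v$ on its stem. Put
$$H=\frac{s_{ab}(b)}{s_{bc}(b)}\,\frac{s_{bc}(c)}{s_{ca}(c)}\,\frac{s_{ca}(a)}{s_{ab}(a)},\qquad \bar H=\frac{s_{ba}(a)}{s_{ac}(a)}\,\frac{s_{ac}(c)}{s_{cb}(c)}\,\frac{s_{cb}(b)}{s_{ba}(b)} .$$
If $\bar H<1$, there are weights on $ba$, $ac$ and $cb$ with
$$w_{ac}s_{ac}(a)>w_{ba}s_{ba}(a),\quad w_{cb}s_{cb}(c)>w_{ac}s_{ac}(c),\quad w_{ba}s_{ba}(b)>w_{cb}s_{cb}(b).$$
These weights close the three stems, because the third advisor has negative flow at each. By the table, they also close $ac'$ and $ob'$. Hence $\bar H\ge1$.

The product $H\bar H$ is the product of the growths of $\rho$, from stem to stem, on the lines $ab$, $bc$ and $ca$. Therefore $H\le H\bar H<1.01$.

**Step 2: the flows at $o$.** Multiplying a table by a positive constant amounts to rescaling its weight, and changes neither $H$ nor any growth. We may thus assume that $s_j(a)=1$ for all $j$. By part 1 of Lemma 3, we may multiply all flows at $o$ by one positive constant so that $\varphi(o,a)\le-\varphi(a,o)$. Part 2 then gives
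$$1\le\varphi_{ab}(a,o)\le-\varphi_{ab}(o,a)\le\varphi_{ab}(o,b),$$
$$1\ge-\varphi_{ba}(a,o)\ge\varphi_{ba}(o,a)\ge-\varphi_{ba}(o,b).$$
The quotient of the two right-hand ends is a growth of $\rho$, so it is below $1.01$.

At $a$, formula (1) gives $|\varphi_{ca}(a,c)|\ge0.99$. Hence $\varphi_{ca}(o,a)\le|\varphi_{ca}(a,o)|\le0.01$.

Together with their mirror images and the signs from the table, these inequalities give the following upper bounds.

| $j$ | $ab$ | $ab'$ | $ba$ | $b'a$ | $bc$ | $ca$ |
|---|---|---|---|---|---|---|
| $\varphi_j(o,a)\le$ | $-1$ | $-1$ | $1$ | $1$ | $0$ | $0.01$ |
| $\varphi_j(o,b')\le$ | $0$ | $1.01$ | $0$ | $-0.99$ | $0$ | $0$ |

**Step 3: the junction $o$ cannot open both cycles.** Write $[j]$ for unit weight on advisor $j$. Since $2H<2.5$, there is $\theta>0$ with $\theta s_{bc}(b)>2s_{ab}(b)$ and $\theta s_{bc}(c)<2.5\,s_{ca}(c)$. Let
$$w=2[ab]+[ab']+\theta[bc]+2.5[ca].$$
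This vector closes the stems of $b$ and $c$ by the choice of $\theta$. It closes the stem of $a$ because $2.5<3$. It closes $ac'$ because all four flows are negative there. Only $ob'$ can be open. In the same way, define $w'$ for the mirror cycle, where only $ob$ can be open.

For any weight vector, let $\psi$ be the aggregated value at $o$ of the move towards $b$, minus that of the move towards $b'$. The function $\psi$ is linear, and $\psi([ab])>0$ by Lemma 2.

Let $w_0=1.25([ba]+[b'a])$, and consider the nonnegative weights $w+w_0-0.25[ab]$. Their total flow at $o$ is at most
$$-1.75-1+2.5+0.025<0\ \text{ towards }a,\qquad 1.01-1.25\cdot0.99<0\ \text{ towards }b'.$$
The move towards $b$ must be greedy for them, since otherwise $o$ and two of its neighbours would form a trap. Hence
$$\psi(w+w_0)\ge0.25\,\psi([ab])>0.$$

The vector $w_0$ is its own mirror image, so the same argument gives $\psi(w'+w_0)<0$. Subtracting, we get $\psi(w)>\psi(w')$. Thus $\psi(w)>0$ or $\psi(w')<0$. In the first case, $w$ closes $ob'$. In the second, $w'$ closes $ob$. Either way there is a trap.

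Therefore $G(p)\ge1.01$ on $B$, and Lemma 4 proves the theorem. ∎

### A.3 Proof of Theorem 3

**The gadget** – Take a triangle $z_1z_2z_3$ with unit sides, and the directions $u_1=(1,0)$, $u_2=(0,1)$, $u_3=(-1,-1)$. The advisor with heading $u_i$ enters at $z_{i+1}$ and leaves at $z_{i+2}$, with indices modulo $3$.

**Growth** – Consider a side, with cells $x=v_0,v_1,\dots,v_\tau=y$. The planning is successor-based and $\tau$ is even, so
$$V_j(y)-V_j(x)=q_j(v_1)+q_j(v_3)+\dots+q_j(v_{\tau-1}).$$
By Lemma 3, there is thus a number $\mu_{xy}>0$, independent of $j$, with
$$\varphi_j(x,y)\le\mu_{xy}\big(V_j(y)-V_j(x)\big).\tag{2}$$

Let each vertex $x$ point to a vertex $y$ that maximises $\mu_{xy}$. Two of the three vertices point the same way round the triangle. We can therefore name the vertices $x,y,z$ so that $\mu_{yz}\ge\mu_{yx}$ and $\mu_{zx}\ge\mu_{zy}$.

Let $j$ be the advisor that enters at $x$ and leaves at $y$. Put $A=V_j(y)-V_j(x)$, which is positive by (2), and $A'=V_j(y)-V_j(z)$. At $z$, the flows of $j$ on the links are negative. Lemma 3 and (2) give
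$$0\le\mu_{zy}A'+\mu_{zx}(A'-A),$$
so $A'\ge A/2$.

At $y$, the flow of $j$ on its outgoing link is at least $\mu_{yx}A+\mu_{yz}A'\ge\frac32\mu_{yx}A$. At $x$, its absolute flow on its incoming link is at most $\varphi_j(x,y)\le\mu_{xy}A$. The quotient of the two is at least $\frac32\mu_{yx}/\mu_{xy}$.

For $\bar\jmath$, the same computation without the term from $z$ gives a quotient of at least $\mu_{xy}/\mu_{yx}$. The growth of $\rho$ across the gadget is the product of these two quotients. Hence $G(p)\ge3/2$, and Lemma 4 applies.

**Drawing the maze** – At site $(\xi,\eta)$, draw
$$z_3=(3\xi,3\eta),\qquad z_2=(3\xi-1,3\eta),\qquad z_1=(3\xi,3\eta+1).$$
Draw the side $z_1z_2$ through $(3\xi-1,3\eta+1)$. Draw the link that leaves $z_2$ in direction $u_3$ as four unit steps: down, left, down, left. Draw the other sides and links straight. The vertices and the interior points of these paths use each residue class of $\mathbb Z^2$ modulo $3$ once, so edges meet only at common endpoints.

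The horizontal lines end on the left and right sides of $R$. The vertical lines end on its top and bottom, with $1\le\xi\le n$. The diagonal lines end on its top with $\xi>n$, and on its bottom with $\xi<0$. We can thus draw every tooth as an outward segment of length $n$, and every spine as a straight segment, without crossings.

The drawn length of each edge is within a constant integer factor $J$ of its prescribed length. Scale the drawing by an even $\sigma\ge t+3$, and put $\tau=J\sigma$. Each edge must then be lengthened by an even amount, at most $J^2\sigma$ per unit segment of the original drawing.

The middle of each such segment has a private box of side $\sigma/4$. In this box, a serpentine with no adjacency between non-consecutive cells can add any even length up to $\Omega(\sigma^2)$. This suffices once $\sigma$ exceeds a constant, so $\sigma=O(t)$ is possible. The result is a grid maze with six fruits. ∎

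### A.4 Proof of Theorem 4

Perturb the edge lengths slightly so that shortest paths are unique, and call these paths *canonical*. A subpath of a canonical path is canonical. Two canonical paths that meet intersect in a common subpath.

Set $r_0=N$ and $r_i=\beta^{\kappa+1-i}$ for $1\le i\le\kappa$. For part 1, take $\beta=2$ and $\kappa=1$.

**Step 1: layers.** For a set of cells $Y$ and a *depth* $i\le\kappa+1$, we define a list $\mathcal L_i(Y)$ of sets of cells, called *layers*. The list is empty if $Y$ is empty. The list $\mathcal L_{\kappa+1}(Y)$ consists of the *spheres* at distances $\beta,\beta-1,\dots,1$ from $Y$, in this order.

For $i\le\kappa$, let $Z_0$ be the set of cells within distance $r_{i-1}$ of $Y$. At stage $\nu=0,\dots,L-1$, put a token on each cell of $Z_\nu$. Each token will follow the canonical path to a nearest cell of $Y$. Until no token remains, apply the first rule that is possible:

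- remove a token that stands in $Y$;
- remove two tokens within distance $r_i$ of each other, and add the cell of one of them to $Z_{\nu+1}$;
- advance by one move a token that is farthest from $Y$.

Since $|Z_{\nu+1}|\le|Z_\nu|/2$, the set $Z_L$ is empty. The cells from which a token advanced form its *trail*. Let $T_\nu$ be the union of the trails of stage $\nu$, and put
$$\mathcal L_i(Y)=T_0,\ \mathcal L_{i+1}(Z_1),\ T_1,\ \dots,\ \mathcal L_{i+1}(Z_{L-1}),\ T_{L-1}.$$
The trails of each $T_\nu$ stay within distance $r_{i-1}$ of $Y$, and so have at most $r_{i-1}$ cells. We need two further properties.

*(a) Distinct trails of $T_\nu$ are more than $r_i/2\ge1$ apart.*

Let $x$ and $y$ lie on distinct trails, and suppose that $x$ was left first. At that moment, the other token stood at a cell $y'$ with $d(x,y')>r_i$ and $d(y',Y)\le d(x,Y)$. Then
$$d(y',y)=d(y',Y)-d(y,Y)\le d(x,y),$$
so $r_i<2d(x,y)$.

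*(b) Every cell within distance $r_{i-1}$ of $Y$ lies in $Y$ or in a layer. Every sphere cell, and the last cell of every trail, has a neighbour in $Y$ or in a later layer.*

This is clear at depth $\kappa+1$. Use downward induction on $i$, and for each $i$ on $\nu$. A token of stage $\nu$ is removed in $Y$ or within distance $r_i$ of $Z_{\nu+1}$. By induction, its removal cell lies in $Y$ or in a layer after $T_\nu$. This gives the required neighbour for the last cell of its trail. It also shows that every cell of $Z_\nu$ lies in $Y$, in $T_\nu$ or in a later layer. This last fact continues the induction, provides the required neighbours for $\mathcal L_{i+1}(Z_\nu)$, and for $\nu=0$ gives the first claim.

Advisor $j$ uses the list $\mathcal L_1(\{g_j\})$, followed by the layer $\{g_j\}$. It has at most $2L^\kappa$ layers of trails and at most $\beta L^\kappa$ spheres. The *rank* of a cell for $j$ is the index of the last layer that contains it.

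**Step 2: few corners.** We give some cells a *pair* of neighbours, the same for all advisors. An interior cell of a trail is *straight* if its two neighbours on the trail form its pair. All other cells of the trail, including its ends, are *corners*. Let $\chi$ be the largest number of corners on a trail.

For part 1, repeat the following while possible. Choose a canonical path with at least $\sqrt N$ interior cells that have no pair, and give each of those cells its two neighbours on the path. At most $\sqrt N$ paths are chosen. Afterwards, a trail has fewer than $\sqrt N$ interior cells without a pair. Any other interior corner is an end of the intersection of the trail with a chosen path. Hence $\chi\le3\sqrt N+2$.

For part 2, order the trails of all advisors by increasing depth, and then by decreasing length. Each cell takes its pair from the first trail that has it as an interior cell, if there is one. An interior corner of a trail is then an end of its intersection with an earlier trail.

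By (a), a trail of depth $i$ with $\ell$ cells meets at most $2\ell/r_i+1$ earlier trails of any one layer. For $i\ge2$, this is at most $2\beta+1$. For $i=1$, those trails are also disjoint and have at least $\ell$ cells each, so their number is at most
$$\min\{N/\ell,\ 2\ell/r_1+1\}\le\sqrt{2N/\beta^\kappa}+1.$$
Summing over at most $2kL^\kappa$ layers gives $\chi=O\big(kL^\kappa(\sqrt{N/\beta^\kappa}+\beta)\big)$.

**Step 3: values.** Let $M=6N^3$. We define a function $f$ on each layer. On spheres and on $\{g_j\}$, let $f=1$. On a trail $x_0,x_1,\dots$, let $f(x_0)=1$ and, for $s\ge1$,
$$f(x_s)=(MN^2)^{e}\,(s-s_0)^2,$$
where $e$ is the number of corners before $x_s$, and $x_{s_0}$ is the last of them. Then $f$ increases along the trail, and
$$f(x_{s+1})\ge Mf(x_s)\quad\text{at a corner other than the last cell},$$
$$\tfrac12\big(f(x_{s-1})+f(x_{s+1})\big)\ge(1+N^{-2})f(x_s)\quad\text{at a straight cell}.$$

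Give the first layer the scale $1$. The scale of each later layer is that of its predecessor, multiplied by $M$ and by the maximum of $f$ on the predecessor (taken as $1$ if it is empty). Let $U_j(x)$ be the scale times $f(x)$, computed in the last layer that contains $x$. This is at least the corresponding product in any other layer that contains $x$. A cell of higher rank than $x$ has value at least $MU_j(x)$.

Set $V_j=U_j/U_j(g_j)$. Counting the layers gives
$$\ln U_j(g_j)=O\big(L^{\kappa+1}(\chi+\beta)\big).\tag{3}$$

**Step 4: margin.** At a cell without a pair, let $P$ choose a uniform neighbour. At a cell with a pair, let $P$ do so with probability $1/(3N^2)$, and otherwise choose a uniform member of the pair.

Let $x\ne g_j$, and consider it in the last layer that contains it. If $x$ is a sphere cell or a corner, then by (b) and Step 3 it has a neighbour of value at least $MU_j(x)$. That neighbour has probability at least $1/(3N^3)$, so the $P$-average of $U_j$ is at least $2U_j(x)$. If $x$ is straight, the average is at least
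$$\Big(1-\frac1{3N^2}\Big)\Big(1+\frac1{N^2}\Big)U_j(x)\ge\Big(1+\frac1{3N^2}\Big)U_j(x).$$

Since $U_j\ge1$, Theorem 1 applies with $\mu=1/(3N^2\max_jU_j(g_j))$. Together with (3) and Step 2, this gives both stated margins.

**Step 5: detour.** Let only fruit $j$ be present. A greedy move increases $U_j$, so it never lowers the rank. It raises the rank whenever a neighbour of higher rank exists. By (a) and (b), a move that keeps the rank goes to the next cell of the same trail.

Consider one of the lists $\mathcal L_i(Y)$. The moves made from cells whose rank belongs to this list are consecutive. Let $S_i$ be their largest possible number over all lists of depth $i$. Clearly $S_{\kappa+1}\le\beta$.

For $i\le\kappa$, call such a move *regular* if it keeps the rank of one of the list's own layers $T_\nu$. A regular move lowers $d(\cdot,Y)$ by one, and the first one starts within distance $r_{i-1}$ of $Y$. There are at most $L(1+S_{i+1})$ other moves, and each raises $d(\cdot,Y)$ by at most one. Hence
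$$S_i\le r_{i-1}+2L(1+S_{i+1}).$$
For $i\ge2$ we have $r_{i-1}\le\beta^\kappa$, and induction gives $1+S_2\le(\beta^\kappa+1)(3L)^{\kappa-1}$.

At depth $1$, the target is $Y=\{g_j\}$. The same count bounds the length of a greedy walk from $x$ by
$$d(x,g_j)+2L(1+S_2)\le d(x,g_j)+(3\beta L)^\kappa .$$
This is the detour in part 2. For $\beta=2$ and $\kappa=1$, it is the detour $6L$ in part 1. ∎
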